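\documentclass[aps,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NC}{N_{\mathrm{C}}}
\newcommand{\NQ}{N_{\mathrm{Q}}}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}

\begin{document}

\title{Exponential sample advantage in learning quantum states\\ requires quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which resource allows a quantum machine learning (ML) model to learn from exponentially fewer copies of an $n$-qubit state than a classical ML model, which measures one copy at a time. We consider networked models that store $N$ copies in separate nodes. They may use arbitrary local operations, any finite number of rounds of classical communication, and a central quantum computer of any size, but each node sends or receives at most $k$ qubits in total. We prove that any property that such a model estimates, in any metric, can also be estimated by a classical ML model from $\cO(2^{7k}n^3N^9)$ copies, with three times the error and constant success probability. For $k=0$, $\cO(n^2N^3\log 2N)$ copies suffice. Running time is not bounded. Hence fully interactive local measurements are polynomially equivalent to adaptive single-copy measurements for testing and estimation, and reducing $2^{\Omega(n)}$ copies to $\mathrm{poly}(n)$ requires $k=\Omega(n)$. In contrast, no such bound holds for experiments whose inputs the learner chooses. For every one-qubit memory that is not entanglement breaking, we construct a stylized prediction task on which that memory gives an exponential advantage.
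\end{abstract}

\maketitle

\section{Introduction}

Learning from physical experiments is one of the few settings in which an exponential quantum advantage can be proved without complexity assumptions \cite{HKP,ACQ,CCHL,Science}. Huang, Kueng and Preskill \cite{HKP} compared classical machine learning (ML) models, which measure the output of each experiment immediately, with quantum ML models, which process many outputs coherently. They found that the two need polynomially related numbers of experiments to predict expectation values on average. For predicting all Pauli expectation values of an $n$-qubit state, however, $\cO(n)$ copies suffice for a quantum model while a classical model needs $2^{\Omega(n)}$.

Such advantages are usually credited to quantum memory. A quantum ML model in fact has three abilities that a classical model lacks. It can \emph{store} copies and return to them after learning something from other copies. It can \emph{compute} on a large quantum processor that stays coherent throughout. And it can \emph{transfer} quantum information in bulk from a copy to that processor or to another copy. These abilities call for different hardware. A laboratory may have long-lived samples and a fault-tolerant computer, but only a narrow quantum link between them. Could it obtain an exponential advantage for some learning task?

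The question is nontrivial even with no quantum link at all. The model can then measure each stored copy a little at a time, in an order and in bases that depend on all earlier outcomes. Such protocols of local operations and classical communication (LOCC) were studied by Peres and Wootters \cite{PW}, and they can outperform every protocol that visits each copy once \cite{CH}. Known lower bounds for LOCC, for bounded memory and for bounded communication concern particular tasks; see Appendix~\ref{app:related}.

Our main result answers the question for all testing and estimation tasks at once. Suppose that storage, computation and classical communication are free, but at most $k$ qubits enter or leave the node holding any one copy. We show that if $N$ copies suffice in this setting, then $2^{\cO(k)}\mathrm{poly}(n,N)$ copies suffice for a classical ML model. The set of possible states is arbitrary, the property may be nonlinear, and the bound does not depend on the number of rounds or on the size of the quantum computer. Thus bulk transfer is necessary for an exponential advantage. As in Ref.~\cite{HKP}, we count experiments and ignore running time.

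The result concerns learners that receive identical copies of a state. Our second result shows that this hypothesis matters. If the learner chooses a classical input for each experiment, then a single noisy qubit, kept from one run to the next, can save exponentially many runs.

\section{Machine learning settings}\label{sec:settings}

A \emph{learning task} consists of a set $\cF$ of $n$-qubit states and a target $g:\cF\to\mathcal Z$, where $\mathcal Z$ carries a pseudometric $\dist$. A model solves the task to error $\epsilon$ with probability $p$ if, for every $\rho\in\cF$, its output $z$ obeys $\dist(z,g(\rho))\le\epsilon$ with probability at least $p$.

Worst-case prediction is the case $g(\rho)=(\tr O_x\rho)_x$ with the maximum norm. Tomography and the estimation of spectra or entropies are other cases, and property testing is the case $\mathcal Z=\{0,1\}$, $\epsilon=0$. An experiment $\cE$ whose inputs are drawn from a fixed distribution $\mathcal D$ is covered by taking $\rho=\sum_x\mathcal D(x)\proj{x}\otimes\cE(\proj{x})$.

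\paragraph{Classical (C) ML:} The model receives $\NC$ copies of $\rho$ one after another. It measures each with an arbitrary POVM, which may depend on earlier outcomes and on private randomness, and keeps only the outcome. This is the adaptive classical setting of Ref.~\cite{HKP}.

\paragraph{Networked quantum (Q) ML:} There are $\NQ$ \emph{nodes}, each holding one copy of $\rho$, and a \emph{hub} holding none. All parties have arbitrarily large quantum workspaces and are initially unentangled. In each step, either one party applies a quantum instrument and broadcasts the outcome, or a qubit is sent between two parties. Every step may depend on all earlier outcomes, and the output is a function of the transcript. The numbers of steps and outcomes and the workspace dimensions are finite but otherwise unrestricted. The model has \emph{bandwidth} $k$ if, in every execution, the number of qubits sent plus received by each node is at most $k$. The hub has no such limit.

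Bandwidth $k=0$ is LOCC between the copies. Bandwidth $k=n$ allows every collective measurement, since all copies can be sent to the hub. A learner that carries a $q$-qubit memory from copy to copy has $k\le2q$. A circuit in which each copy, with its own ancillas, is coupled to everything else by at most $q$ two-qubit gates also has $k\le 2q$.

\section{Learning from copies of a state}

Although the hub may collect $k\NQ$ qubits and measure them jointly, the cost of removing it is exponential only in $k$.

\begin{theorem}\label{thm:main}
Fix a learning task on $n$-qubit states. Suppose that a networked quantum ML model of bandwidth $k$ solves it to error $\epsilon$ with probability $9/10$ using $\NQ$ copies. Then a classical ML model solves it to error $3\epsilon$ with probability $2/3$ using
\begin{equation}
\NC=\cO\!\left(2^{7k}\,n^3\,\NQ^9\right)
\end{equation}
copies. If $k=0$, then $\NC=\cO(n^2\NQ^3\log 2\NQ)$ copies suffice. The implied constants are absolute.
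\end{theorem}

\begin{proof}[Proof sketch]
By a minimax argument we may assume that $\rho$ is drawn from a known prior. The classical model keeps measuring as long as some single-copy POVM carries appreciable information about a block of $j$ \emph{further} copies. The entropy of that block is at most $nj$, so the process soon stops. The model then simulates the networked model on the posterior mean $\bar\rho$. We must show that the network cannot tell copies of $\bar\rho$ from copies of a state drawn from the posterior.

The first part of the argument removes the correlations between copies. For any state on $ABR$ and any LOCC protocol between $A$ and $B$ with transcript $\tau$, we prove
\begin{equation}
D\big(P[\rho_{AB}]\,\big\|\,P[\rho_A\otimes\rho_B]\big)\le I(A:B|R)+I(\tau:R),
\end{equation}
where $P[\cdot]$ is the law of $\tau$. We take $A$ to be one copy, $B$ the other copies in the network, and $R$ a block of spare copies. Both terms on the right become small after we condition on the outcome $c$ of a collective measurement on $j$ copies. This measurement occurs only in the analysis. Cutting one quantum link at a time, we conclude that, given $c$, the network behaves as it would on independent copies of the conditional mean $\rho_c$.

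The second part removes $c$. The classical model stopped only when single-copy measurements revealed almost nothing about $j$ copies, and hence about $c$. A positivity argument then shows that the network cannot tell $\rho_c$ from $\bar\rho$ either. Appendix~\ref{app:main} contains the complete proof.
\end{proof}

Theorem~\ref{thm:main} turns lower bounds for single-copy measurements into lower bounds for networks.

\begin{corollary}\label{cor:lift}
Suppose that every classical ML model needs at least $B$ copies to solve a learning task to error $3\epsilon$ with probability $2/3$. Then every networked model of bandwidth $k$ that solves it to error $\epsilon$ with probability $9/10$ needs $\Omega\big((B/2^{7k}n^3)^{1/9}\big)$ copies. In particular, if $B=2^{\Omega(n)}$ and $\NQ=\mathrm{poly}(n)$, then $k=\Omega(n)$.
\end{corollary}

The corollary applies to Pauli prediction \cite{HKP}, to purity testing \cite{CCHL}, and to any other learning task with an exponential single-copy lower bound, however that bound is proved. A Bell measurement on two copies couples them by $n$ gates. Up to a constant factor, no learning task admits a reduction from $2^{\Omega(n)}$ to $\mathrm{poly}(n)$ copies with fewer such gates per copy. The Pauli example, with $k=n$, also shows that the dependence on $k$ in Theorem~\ref{thm:main} must be exponential. We do not expect the numerical exponents to be optimal.

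The proof has two by-products. One is a de Finetti theorem for networks of bounded bandwidth (Proposition~\ref{prop:definetti}). The other is a polynomial lower bound on the length of quantum fingerprints that can be compared by LOCC (Appendix~\ref{app:finger}).

\section{Learning from chosen experiments}

We now let the learner choose the input $x$ of an unknown experiment $\cE$ and receive $\cE(\proj{x})$. Following Ref.~\cite{HKP}, the goal is to predict
\begin{equation}
f(x)=\tr\big(O\,\cE(\proj{x})\big)
\end{equation}
for every $x$, where $O$ is a known observable. A classical ML model chooses inputs and POVMs adaptively. A model \emph{with memory} $\Lambda$ may in addition keep one qubit between consecutive runs, and this qubit suffers the noise channel $\Lambda$. If $\Lambda$ is entanglement breaking, it measures and reprepares the qubit \cite{HSR}, so the model is classical. Every other memory gives an exponential advantage.

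\begin{theorem}\label{thm:qubit}
Let $\Lambda$ be a qubit channel that is not entanglement breaking. For every sufficiently large $L$, there are a projector $O$ and a set of experiments, with $\cO(L^2)$-bit classical inputs and $\cO(L)$-qubit outputs, with the following properties.
\begin{enumerate}
\item For every experiment in the set, a model with memory $\Lambda$ learns $f$ exactly from $16L+1$ runs, with probability at least $9/10$.
\item A classical ML model that outputs $h$ with $\max_x|h(x)-f(x)|<1/2$, with probability at least $2/3$ for every experiment in the set, needs $2^{\Omega(L)}$ runs.
\end{enumerate}
The constant in $\Omega(L)$ and the threshold on $L$ depend on $\Lambda$.
\end{theorem}

The experiment hands out qubits with random serial numbers, so the same qubit is almost never seen twice. It reveals a secret to a learner that submits a list of serial numbers which collectively violate an entanglement witness. Such a list can be compiled with two-qubit Bell measurements, but a classical model almost never finds one. The construction is stylized: each experiment contains a random table of exponential size. Only one qubit is taken coherently from each run, so the analogue of Theorem~\ref{thm:main} for chosen inputs fails already at $k=1$. The proof is in Appendix~\ref{app:qubit}.

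\section{Conclusion and outlook}

Ref.~\cite{HKP} limits quantum advantage by restricting the task to average-case prediction. Theorem~\ref{thm:main} gives a limit for every testing and estimation task on states by restricting one resource. Unless some copy exchanges more than logarithmically many qubits with its surroundings, storage, classical interaction and quantum computation together save only polynomially many copies. Theorem~\ref{thm:qubit} shows that experiments with chosen inputs behave differently.

Several questions remain open. We do not know the optimal exponents in Theorem~\ref{thm:main}. Our classical model is not computationally efficient, so a narrow quantum link might still give a large saving in time. It would also be valuable to find a naturally occurring experiment that exhibits the separation of Theorem~\ref{thm:qubit}.

\appendix
\section*{Appendix}

\paragraph*{Roadmap:} Appendix~\ref{app:related} reviews earlier work and the origin of the techniques. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:finger} gives the application to fingerprinting, and Appendix~\ref{app:qubit} proves Theorem~\ref{thm:qubit}.

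\section{Related works}\label{app:related}

\paragraph{Bounded memory and bounded communication:} Tradeoffs between quantum memory and sample complexity are known for Pauli prediction \cite{CCHL,CGY}, for other families of observables \cite{TS}, and for stabilizer and purity testing \cite{AS}. State certification has been studied in networks whose nodes each hold one copy and send short messages \cite{DSW,CDSW}. For purity and product testing, partial transposition gives lower bounds that cover all LOCC protocols \cite{Harrow,AB}. For the tasks and models they treat, these bounds are sharper than Corollary~\ref{cor:lift}. To our knowledge, no published result simulates LOCC, or networks of bounded bandwidth, by single-copy measurements for arbitrary learning tasks with overhead polynomial in $n$ and $\NQ$.

\paragraph{De Finetti theorems:} Conditioning on measurements until an entropy budget runs out is a known way to remove correlations \cite{RT}. Brand\~ao and Harrow \cite{BH} and Li and Smith \cite{LS} used it to prove de Finetti theorems for local and one-way adaptive measurements, and Lemma~\ref{lem:condition} is a version of their argument. Our use of conditional mutual information, and of its behavior under LOCC, follows the theory of squashed entanglement \cite{CW,BCY}.

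The closest work is the recent de Finetti theorem for full LOCC \cite{FullLOCC}, which proves a conjecture of Ref.~\cite{TZ}. It approximates $N$ out of $M$ exchangeable $n$-qubit systems by a mixture of product states, with error $\cO(N\sqrt{n/M})$ in the LOCC norm. That work has priority for handling unboundedly many rounds, and at $k=0$ its rate is better than that of Proposition~\ref{prop:definetti}. Our proofs do not invoke it. A de Finetti approximation alone does not yield Theorem~\ref{thm:main}, because our inputs are mixtures of product states from the start. We need to show that a few \emph{single-copy} measurements resolve the mixture as far as the network can see it, and we need to allow quantum links.

\paragraph{Advantages from small memories:} A logarithmic memory can save exponentially many measurements, as opposed to channel uses, in Pauli channel estimation \cite{CG}. One qubit gives an exponential advantage for temporal correlations of a signal \cite{Kannan}, or when added to a coherent many-qubit system \cite{Du}. It can also make the error in channel discrimination decay doubly exponentially \cite{Doubly}. In Theorem~\ref{thm:qubit}, the runs are independent given their classical inputs, and one noisy qubit is all that stays coherent between them. Our construction embeds the memory test of Rosset, Buscemi and Liang \cite{RBL}, which builds on Refs.~\cite{Buscemi,BRLG}, into an experiment. The serial numbers play the same role as in Wiesner's quantum money \cite{Wiesner}.

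\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Logarithms are natural, so an $n$-qubit system has entropy at most $n$. We write $D(\sigma\|\sigma')=\tr\sigma(\log\sigma-\log\sigma')$ and $\TV$ for half the $\ell_1$ or trace distance. We freely use data processing, strong subadditivity, and Pinsker's inequality $\TV\le\sqrt{D/2}$.

Put $K=2^k$. We route all transmitted qubits through the hub and teleport them. This puts a protocol with $N$ nodes and bandwidth $k$ into a \emph{normal form}. Node $i$ starts with its input $A_i$ and one half $Q_i'$ of a maximally entangled state $\Phi$ on $\mathbb C^K\otimes\mathbb C^K$, which we call link $i$. The hub holds the other halves $Q_1,\dots,Q_N$, and the rest of the protocol is LOCC. We write $P[\sigma]$ for the law of the transcript when the inputs are in the joint state $\sigma$.

A \emph{source} $\Gamma$ is a permutation-invariant state of several $n$-qubit systems, and $\Gamma_t$ is its marginal on $t$ systems. If we measure some systems and condition on the outcome, the others again form a source. A finitely supported prior $\pi$ defines the source $\Gamma_t=\E_{\rho\sim\pi}\rho^{\otimes t}$, with as many systems as we like, and conditioning is then Bayes' rule. Unless a number is specified, sources are assumed to have enough systems for the operations described. Define
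\begin{equation}
I_{b,r}(\Gamma)=\sup I(Y:R),
\end{equation}
where $Y$ is the outcome of a finite POVM on $b$ systems and $R$ consists of $r$ other systems. This quantity is nondecreasing in $b$ and in $r$.

The conditional entropy $h(r)=S(\Gamma_{r+1})-S(\Gamma_r)$ is nonincreasing in $r$ and lies in $[-n,n]$. Telescoping shows that, for every integer $s\ge1$,
\begin{equation}\label{eq:plateau}
h(r)-h(r+N)\le 2n/s\quad\text{for some } r\in\{0,N,\dots,(s-1)N\}.
\end{equation}

\subsection{An entropy inequality for interactive protocols}

\begin{lemma}\label{lem:locc}
Let $\rho_{ABR}$ be a finite-dimensional state. Let $\tau$ be the transcript of a finite LOCC protocol between Alice, who holds $A$, and Bob, who holds $B$. Then
\begin{equation}
D\big(P[\rho_{AB}]\,\big\|\,P[\rho_A\otimes\rho_B]\big)\le I(A:B|R)_\rho+I(\tau:R),
\end{equation}
where $I(\tau:R)$ is evaluated after running the protocol on $\rho_{ABR}$.
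\end{lemma}

\begin{proof}
Let $v$ be a partial transcript. On input $\rho_{ABR}$ it has probability $p(v)$ and leaves a state $\omega^v_{ABR}$, where $A$ and $B$ now denote the parties' current systems. On input $\rho_A\otimes\rho_B$ it has probability $\bar p(v)$ and leaves a product state $\alpha^v\otimes\beta^v$. For $p(v)>0$, define
\begin{equation}
\Psi(v)=\log\frac{p(v)}{\bar p(v)}+D(\omega_A^v\|\alpha^v)+D(\omega_B^v\|\beta^v)+I(A:B|R)_{\omega^v}+S(R)_{\omega^v}.
\end{equation}
This is finite, because $\rho_{AB}$ is bounded by a multiple of $\rho_A\otimes\rho_B$. Expanding the entropies gives
\begin{equation}
\Psi(v)=\Big[\log\frac{p(v)}{\bar p(v)}+D(\omega_A^v\|\alpha^v)\Big]-\tr(\omega_B^v\log\beta^v)+S(R|B)_{\omega^v}-S(B|AR)_{\omega^v}.
\end{equation}
Suppose that Alice acts at $v$. Regard her instrument as a channel $\mathcal M:A\to A'Y$, and average each of the four terms over her outcome $y$ with the weights $p(vy)/p(v)$.
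\begin{enumerate}
\item The bracket becomes $\log(p(v)/\bar p(v))+D(\mathcal M(\omega_A^v)\|\mathcal M(\alpha^v))$. By data processing it does not increase.
\item The second term is unchanged, because $\beta^{vy}=\beta^v$ and the states $\omega_B^{vy}$ average to $\omega_B^v$.
\item The third term does not increase, because conditional entropy is concave and the states $\omega_{BR}^{vy}$ average to $\omega_{BR}^v$.
\item The last term becomes $-S(B|A'YR)$, which is at most $-S(B|AR)$ by data processing.
\end{enumerate}
The definition of $\Psi$ is symmetric in the two parties, so Bob's steps do not increase its expectation either. Initially $\Psi=I(A:B|R)_\rho+S(R)_\rho$. At the end, dropping three nonnegative terms gives
\begin{equation}
\E\Psi(\tau)\ge D\big(P[\rho_{AB}]\,\big\|\,P[\rho_A\otimes\rho_B]\big)+S(R)_\rho-I(\tau:R).
\end{equation}
Comparing the two values proves the lemma.
\end{proof}

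\subsection{Removing correlations by conditioning}

The next lemma is used twice: once in the analysis, with collective measurements, and once by the classical ML model, with $b=1$.

\begin{lemma}\label{lem:condition}
Fix $\delta>0$, positive integers $b,r,T$, and a source with at least $(T+1)b+r$ systems. There is an adaptive procedure that makes at most $T$ measurements, each on $b$ fresh systems, after which the conditional source obeys $I_{b,r}\le\delta$ except with probability at most $nr/(\delta T)$.
\end{lemma}

\begin{proof}
While the current source has $I_{b,r}>\delta$ and fewer than $T$ measurements have been made, measure a POVM with $I(Y:R)>\delta$ and condition on its outcome. Each measurement lowers $S(\Gamma_r)$ by $I(Y:R)$ in expectation. Since $0\le S(\Gamma_r)\le nr$, the expected number of measurements is at most $nr/\delta$. Failure requires $T$ measurements, so Markov's inequality gives the claim.
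\end{proof}

For $\eta\in(0,1)$, set
\begin{equation}\label{eq:params}
\delta=\frac{\eta^2}{4N^2K^2},\qquad s=\Big\lceil\frac{2n}{\delta}\Big\rceil,\qquad j=N\Big\lceil\frac{nsN}{\delta\eta}\Big\rceil=\cO\!\left(\frac{K^4n^2N^6}{\eta^5}\right).
\end{equation}

\begin{proposition}[De Finetti theorem for networks]\label{prop:definetti}
For every source $\Gamma$ with at least $j+(s+1)N$ systems, there is a finite POVM on $j$ systems with the following property. Let $c$ be its outcome, $\Gamma^c$ the conditional source, and $\rho_c=\Gamma_1^c$. Then every protocol with $N$ nodes and bandwidth $k$ obeys
\begin{equation}
\E_c\,\TV\big(P[\Gamma_N^c],P[\rho_c^{\otimes N}]\big)\le2\eta.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:condition} with $b=N$, $r=sN$ and $T=j/N$, and let $c$ be the complete record. Except with probability $\eta$, we have $I_{N,sN}(\Gamma^c)\le\delta$. It suffices to bound the distance by $\eta$ for each such $c$.

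Choose $r$ as in Eq.~\eqref{eq:plateau} for the source $\Gamma^c$, and let $R$ consist of $r$ spare systems. Consider the hybrid inputs
\begin{equation}
H_i=\rho_c^{\otimes(i-1)}\otimes\Gamma^c_{N-i+1},\qquad i=1,\dots,N,
\end{equation}
so that $H_1=\Gamma_N^c$ and $H_N=\rho_c^{\otimes N}$. Fix $i<N$, and put $A=A_i$ and $B=A_{i+1}\cdots A_N$. Passing from $H_i$ to $H_{i+1}$ replaces the state of $AB$ by the product of its marginals. Moreover,
\begin{equation}
I(A:B|R)=h(r)-h(r+N-i)\le\delta.
\end{equation}

We now cut link $i$. For $K>1$, let $\sigma_-=(I-\Phi)/(K^2-1)$ and $\sigma_+=\Phi/K+(1-1/K)\sigma_-$. These are isotropic states whose overlap with $\Phi$ is at most $1/K$, so they are separable \cite{HH}. They give the standard decomposition \cite{VT}
\begin{equation}\label{eq:cut}
\Phi=K\sigma_+-(K-1)\sigma_-.
\end{equation}
For $K=1$ take $\sigma_\pm=\Phi$. Let $P_\pm$ denote the protocol with link $i$ prepared in $\sigma_\pm$.

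Each $P_\pm$ is a two-party LOCC protocol on $AB$. Alice plays node $i$. Bob plays the hub and all other nodes, and he prepares the other links and the first $i-1$ inputs himself. The separable state $\sigma_\pm$ is prepared by one extra classical message. The full transcript $\tau$ is the outcome of a POVM on at most $N$ systems, so $I(\tau:R)\le I_{N,sN}(\Gamma^c)\le\delta$. Lemma~\ref{lem:locc} and Pinsker's inequality give
\begin{equation}
\TV\big(P_\pm[H_i],P_\pm[H_{i+1}]\big)\le\sqrt\delta.
\end{equation}
Probabilities are linear in the state of link $i$. Hence Eq.~\eqref{eq:cut} yields $\TV(P[H_i],P[H_{i+1}])\le2K\sqrt\delta$. The sum over $i$ is at most $2NK\sqrt\delta=\eta$.
\end{proof}

\subsection{Labels hidden from single-copy measurements}

We first recall a fourth-moment estimate \cite{AE,MWW}, with its proof.

\begin{lemma}\label{lem:design}
There is a finite POVM $\{M_y\}$ on $\mathbb C^K$ such that $\sum_y|\tr(M_y\Delta)|\ge\|\Delta\|_2/5$ for all Hermitian $\Delta$, where $\|\cdot\|_2$ is the Frobenius norm.
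\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, some finite ensemble $\{w_y,\psi_y\}$ of unit vectors reproduces the Haar average of $\proj{\psi}^{\otimes4}$. Put $M_y=Kw_y\proj{\psi_y}$ and $X=K\langle\psi_y|\Delta|\psi_y\rangle$ with $y\sim w$. Let $m^2=(\tr\Delta)^2+\|\Delta\|_2^2$ and $\mu=K/(K+1)$. The Haar moment formula gives $\E X^2=\mu m^2$. Since $|\tr\Delta^l|\le m^l$ for $l\ge 1$, it also gives $\E X^4\le24\mu^3m^4$. For $\Delta\neq0$, H\"older's inequality yields $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge m/\sqrt{24}$.
\end{proof}

\begin{lemma}\label{lem:label}
Let $\{\rho_c\}$ be a finite ensemble with mean $\bar\rho$. Suppose that the outcome $Y$ of every finite single-copy POVM obeys
\begin{equation}\label{eq:kappa}
I(Y:c)\le\kappa:=\frac{\eta^3}{50N^3K^3}.
\end{equation}
Then every protocol with $N$ nodes and bandwidth $k$ obeys $\E_c\TV(P[\rho_c^{\otimes N}],P[\bar\rho^{\otimes N}])\le3\eta$.
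\end{lemma}

\begin{proof}
Put $\lambda=\eta/N$ and replace every link by $\Phi_\lambda=(1-\lambda)\Phi+\lambda I/K^2$. On any input this changes the law of the transcript by at most $N\lambda=\eta$. It therefore suffices to prove the bound $\eta$ for the noisy protocol. Write $p_c$ and $\bar p$ for its laws on $\rho_c^{\otimes N}$ and $\bar\rho^{\otimes N}$.

The protocol is LOCC, so the POVM element of a transcript $\tau$ is a product of positive operators, $F(\tau)$ on $Q_1\cdots Q_N$ and $E_i(\tau)$ on $A_iQ_i'$. Define positive operators on $Q_i$ by
\begin{equation}
a_i(\tau,\rho)=\tr_{A_iQ_i'}\big[(E_i(\tau)\otimes I)(\rho\otimes\Phi_\lambda)\big].
\end{equation}
Abbreviate $a_i=a_i(\tau,\rho_c)$, $\bar a_i=a_i(\tau,\bar\rho)$ and $\Delta_i=a_i-\bar a_i$. Then
\begin{equation}\label{eq:floor}
p_c(\tau)=\tr\Big[F(\tau)\bigotimes_i a_i\Big],\qquad \bar p(\tau)=\tr\Big[F(\tau)\bigotimes_i\bar a_i\Big],\qquad \bar a_i\succeq\frac{\lambda\tr\bar a_i}{K}\,I.
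\end{equation}
The last inequality holds because $\Phi_\lambda$ arises from $\Phi$ by depolarizing $Q_i$. Let $F_i(\tau)\succeq0$ be the operator on $Q_i$ obtained by contracting $F(\tau)$ with $\bar a_l$ for all $l\ne i$. It does not depend on $c$.

\emph{Reduction to one node.} Fix $\tau$ with $\bar p(\tau)>0$. By Eq.~\eqref{eq:floor}, each $\bar a_i$ is invertible. Put $Z_i=\bar a_i^{-1/2}a_i\bar a_i^{-1/2}\succeq0$. Nonnegative numbers obey $\prod_iz_i\ge1-\sum_i(1-z_i)_+$, where $(\cdot)_+$ is the positive part. The $Z_i$ act on different tensor factors, so likewise $\bigotimes_iZ_i\succeq I-\sum_i(I-Z_i)_+$. Conjugating by $\bigotimes_i\bar a_i^{1/2}$ and pairing with $F(\tau)$ gives
\begin{equation}
\bar p(\tau)-p_c(\tau)\le\sum_i\tr\big[F_i\,\bar a_i^{1/2}(I-Z_i)_+\bar a_i^{1/2}\big]\le\sum_i\tr(F_i)\,\tr\big[\bar a_i(I-Z_i)_+\big].
\end{equation}
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:floor},
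\begin{equation}
\big(\tr[\bar a_i(I-Z_i)_+]\big)^2\le\tr(\bar a_i)\,\tr\big[\bar a_i(I-Z_i)^2\big]=\tr(\bar a_i)\,\tr\big[\Delta_i\bar a_i^{-1}\Delta_i\big]\le\frac K\lambda\|\Delta_i\|_2^2.
\end{equation}
Since $\TV(p_c,\bar p)=\sum_\tau(\bar p(\tau)-p_c(\tau))_+$, we obtain
\begin{equation}\label{eq:onenode}
\TV(p_c,\bar p)\le\sqrt{K/\lambda}\,\sum_i\sum_\tau\tr F_i(\tau)\,\|\Delta_i\|_2.
\end{equation}

\emph{A single-copy measurement.} Fix $i$. Place one unknown copy in node $i$ and the known state $\bar\rho$ in all other nodes, and prepare the noisy links. Set $Q_i$ aside and give the hub the state $I/K$ in its place. Run the protocol, and finally measure the system that was set aside with the POVM of Lemma~\ref{lem:design}. This procedure is a POVM on one copy. On input $\rho$, its outcome $(\tau,y)$ has probability
\begin{equation}
q_\rho(\tau,y)=\frac{\tr F_i(\tau)}{K}\,\tr\big[M_y\,a_i(\tau,\rho)\big].
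\end{equation}
Lemma~\ref{lem:design}, followed by Pinsker's and Jensen's inequalities, gives
\begin{equation}
\E_c\sum_\tau\tr F_i(\tau)\,\|\Delta_i\|_2\le5K\,\E_c\|q_{\rho_c}-q_{\bar\rho}\|_1\le5K\sqrt{2\kappa}.
\end{equation}
Inserting this into Eq.~\eqref{eq:onenode} yields $\E_c\TV(p_c,\bar p)\le\sqrt{50N^3K^3\kappa/\eta}=\eta$.
\end{proof}

We can now state a condition, involving only single-copy measurements, under which a source looks like a product state to every network.

\begin{proposition}\label{prop:decouple}
Let $j$ and $\kappa$ be as in Eqs.~\eqref{eq:params} and \eqref{eq:kappa}. If $I_{1,j}(\Gamma)\le\kappa$, then every protocol with $N$ nodes and bandwidth $k$ obeys $\TV(P[\Gamma_N],P[\Gamma_1^{\otimes N}])\le5\eta$.
\end{proposition}

\begin{proof}
Take the label $c$ of Proposition~\ref{prop:definetti}. Then $\E_c\Gamma^c_N=\Gamma_N$ and $\E_c\rho_c=\Gamma_1$. The label is obtained by measuring $j$ systems. By data processing, the outcome $Y$ of any POVM on one further system obeys $I(Y:c)\le I_{1,j}(\Gamma)\le\kappa$. Thus Lemma~\ref{lem:label} applies. Convexity and the triangle inequality give the bound $2\eta+3\eta$.
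\end{proof}

\subsection{A sharper argument without quantum links}

For $k=0$ we can avoid the label $c$ and work with the quantum reference directly. We need to compare the two orderings of the relative entropy.

\begin{lemma}\label{lem:reverse}
For states $\sigma\succ0$ and $\omega$, and $\lambda\in(0,1)$, we have $D(\sigma\|(1-\lambda)\omega+\lambda\sigma)\le\log(1/\lambda)\,D(\omega\|\sigma)$.
\end{lemma}

\begin{proof}
Put $\Delta=\omega-\sigma$ and $\sigma_t=\sigma+t\Delta$. For $X\succ0$, let $u(X)=\int_0^\infty\tr[\Delta(X+x)^{-1}\Delta(X+x)^{-1}]\,dx$. This function is nonnegative, nonincreasing in $X$, and homogeneous of degree $-1$. The second derivative of $\tr\sigma_t\log\sigma_t$ is $u(\sigma_t)$, so Taylor's formula gives
\begin{equation}
D(\omega\|\sigma)=\int_0^1(1-t)\,u(\sigma_t)\,dt,\qquad D(\sigma\|\sigma_{1-\lambda})=\int_0^{1-\lambda}t\,u(\sigma_t)\,dt.
\end{equation}
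The first integrand equals $u(\sigma+\frac t{1-t}\omega)$, which is nonincreasing in $t$. Hence $t(1-t)u(\sigma_t)\le D(\omega\|\sigma)$. Substituting this into the second integral proves the claim.
\end{proof}

\begin{proposition}\label{prop:locc}
Let $s=\lceil2Nn/\eta^2\rceil$, $j=sN$ and $\kappa=\eta^2/(N\log(N/\eta))$. If $I_{1,j}(\Gamma)\le\kappa$, then every protocol with $N$ nodes and bandwidth $0$ obeys $\TV(P[\Gamma_N],P[\Gamma_1^{\otimes N}])\le3\eta$.
\end{proposition}

\begin{proof}
The hub has no input, so node $1$ can simulate it. Put $\bar\rho=\Gamma_1$ and $\lambda=\eta/N$. Modify the protocol so that each node begins by replacing its input with $\bar\rho$ with probability $\lambda$, without announcing this, and ends by discarding its system. This changes $P[\Gamma_N]$ by at most $\eta$ and leaves $\bar p=P[\bar\rho^{\otimes N}]$ unchanged. Choose $r$ as in Eq.~\eqref{eq:plateau}. Let $R$ consist of $r$ spare systems, and restrict $R$ to the support of its state $\sigma=\Gamma_r$.

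For a partial transcript $v$, let $G(v)$ be the unnormalized state of $A_1\cdots A_NR$. Let $G_i(v)$ be the operator on $A_iR$ obtained from the initial marginal by applying only the operations of node $i$ along $v$. The $A_iR$ marginal of $G(v)$ is at most $G_i(v)$, so the quantity
\begin{equation}
\Xi(v)=\tr G(v)\Big[\log G(v)-\sum_i\log G_i(v)+(N-1)\log\sigma\Big]
\end{equation}
is finite. Suppose that node $i$ acts at $v$, and sum $\Xi(vy)$ over its outcomes $y$. The part $D(G\|G_i\otimes I)$ does not increase, by data processing. The other terms are linear in marginals of $G$ that exclude $A_i$, and their logarithms do not change, so they are preserved. Therefore
\begin{equation}\label{eq:xi}
\sum_\tau\Xi(\tau)\le\Xi(\varnothing)=\sum_{i=0}^{N-1}\big(h(r)-h(r+i)\big)\le\frac{2Nn}{s}\le\eta^2.
\end{equation}

Put $V_i(v)=\tr_{A_i}G_i(v)$ and $b_i(v)=\tr V_i(v)$, so that $\bar p(v)=\prod_ib_i(v)$. If some $b_i(v)$ vanishes then $G(v)=0$, and we omit such $v$. For all other $v$, the initial replacement ensures $V_i(v)\succeq\lambda b_i(v)\sigma\succ0$. Define
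\begin{equation}
\Theta(v)=\exp\Big(\sum_i\log V_i(v)-(N-1)\log\sigma\Big).
\end{equation}
Lieb's theorem \cite{Lieb} states that $X\mapsto\tr\exp(H+\log X)$ is concave on positive definite matrices for every Hermitian $H$. This map is also homogeneous of degree one, hence superadditive. When node $i$ acts, $V_i(v)=\sum_yV_i(vy)$ and the other $V_l$ do not change. It follows that $\sum_\tau\tr\Theta(\tau)\le\tr\sigma=1$.

Let $G=\bigoplus_\tau G(\tau)$ be the final state of the transcript and $R$, and let $\hat\Theta$ be $\bigoplus_\tau\Theta(\tau)$ normalized to unit trace. Normalization only increases this operator. Hence Eq.~\eqref{eq:xi} gives $D(G\|\hat\Theta)\le\eta^2$, and the definition of $\Theta$ gives
\begin{equation}\label{eq:reverse}
D(\bar p\otimes\sigma\|\hat\Theta)\le\sum_i\sum_\tau\bar p(\tau)\,D\big(\sigma\,\big\|\,V_i(\tau)/b_i(\tau)\big).
\end{equation}
For fixed $i$, run the unmodified protocol with one system of the source in node $i$ and $\bar\rho$ in the other nodes. This is a single-copy POVM. Its outcome $\tau$ has probability $\bar p(\tau)$ and leaves $R$ in a state $\omega_\tau$ with $V_i(\tau)/b_i(\tau)=(1-\lambda)\omega_\tau+\lambda\sigma$. By hypothesis, $\sum_\tau\bar p(\tau)D(\omega_\tau\|\sigma)=I(\tau:R)\le\kappa$. Lemma~\ref{lem:reverse} thus bounds Eq.~\eqref{eq:reverse} by $N\kappa\log(1/\lambda)=\eta^2$.

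By Pinsker's inequality, both $G$ and $\bar p\otimes\sigma$ are within distance $\eta$ of $\hat\Theta$. Tracing out $R$ and undoing the modification proves the proposition.
\end{proof}

\subsection{Constructing the classical ML model}

Let $P_\rho$ be the law of the output of the given networked model on $\rho^{\otimes\NQ}$. It is defined for every state $\rho$, including states outside $\cF$, and is supported on a fixed finite set. Say that two outputs \emph{agree} if their distance is at most $2\epsilon$, and define
\begin{equation}
\mathrm{score}(z,\rho)=\Pr_{z'\sim P_\rho}[z\text{ and }z'\text{ agree}].
\end{equation}
For $\rho\in\cF$, the triangle inequality has two consequences. Two independent samples of $P_\rho$ agree with probability at least $0.81$. And $\dist(z,g(\rho))>3\epsilon$ implies $\mathrm{score}(z,\rho)\le0.1$.

Two independent executions of the model form one protocol with $N=2\NQ$ nodes and bandwidth $k$. Take $\eta=1/200$. Take $j$ and $\kappa$ from Proposition~\ref{prop:decouple}, or from Proposition~\ref{prop:locc} if $k=0$, and set
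\begin{equation}
\NC=\lceil100\,nj/\kappa\rceil.
\end{equation}
This is $\cO(2^{7k}n^3\NQ^9)$ in the first case and $\cO(n^2\NQ^3\log2\NQ)$ in the second.

\paragraph{A model for a given prior:} Let $\pi$ be a finitely supported prior on $\cF$. The classical model runs the procedure of Lemma~\ref{lem:condition} with $b=1$, $r=j$, $\delta=\kappa$ and $T=\NC$. It computes the posterior $\pi'$ and its mean $\bar\rho$, and outputs a sample $z\sim P_{\bar\rho}$. This last step is a classical computation and uses no copies.

With probability at least $0.99$, the source defined by $\pi'$ obeys $I_{1,j}\le\kappa$. In that case Proposition~\ref{prop:decouple} or \ref{prop:locc}, applied to the doubled protocol, gives
\begin{equation}
\TV\Big(\E_{\rho\sim\pi'}P_\rho\otimes P_\rho,\;P_{\bar\rho}\otimes P_{\bar\rho}\Big)\le\frac1{40}.
\end{equation}
Taking a marginal shows that $\E_{\pi'}P_\rho$ is within $1/40$ of $P_{\bar\rho}$. So $P_{\bar\rho}\otimes\E_{\pi'}P_\rho$ is within $0.05$ of $\E_{\pi'}P_\rho\otimes P_\rho$. The probability of agreement under the former law is the conditional expected score, and under the latter it is at least $0.81$. The expected score under $\pi$ is therefore at least $0.99\times0.76>0.75$.

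\paragraph{Removing the prior:} Choose a finite set $\cF_0\subseteq\cF$ such that every state of $\cF$ is within trace distance $0.01/(\NC+\NQ)$ of $\cF_0$. Each classical model that uses at most $\NC$ copies defines a vector of expected scores indexed by $\cF_0$. These vectors form a convex set, since models can be mixed at random. If this set missed the open convex set of vectors with all entries above $0.74$, a separating hyperplane would give a prior on $\cF_0$ under which every model scores at most $0.74$. That contradicts the previous paragraph. Hence one classical model has expected score above $0.74$ on all of $\cF_0$.

The expected score of this model is the acceptance probability of a test on $\NC+\NQ$ copies. It is therefore at least $0.73$ on all of $\cF$. If the model has error greater than $3\epsilon$ with probability $q$, its expected score is at most $1-0.9q$. Thus $q\le0.3<1/3$, which proves Theorem~\ref{thm:main}. \hfill$\square$

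\section{Fingerprints compared by a networked referee}\label{app:finger}

A referee who can perform swap tests can decide whether two $L$-bit strings are equal from fingerprints of $\cO(\log L)$ qubits \cite{BCWW}. Ref.~\cite{Hasegawa} asked whether coherent measurements are needed. It proved an $\Omega(\sqrt L)$ bound for one-way LOCC referees and treated restricted two-way referees. Proposition~\ref{prop:definetti} gives a polynomial bound for any number of rounds.

\begin{corollary}
Let $\alpha_x$ and $\beta_x$ be $n$-qubit states indexed by $x\in\{0,1\}^L$. Suppose that a two-node protocol of bandwidth $k$, given $\alpha_x\otimes\beta_{x'}$, decides whether $x=x'$ with error probability at most $1/3$ for all $x,x'$. Then $L=\cO(16^kn^3)$.
\end{corollary}

\begin{proof}
Consider the source defined by $\rho_x=\alpha_x\otimes\beta_x$ with $x$ uniform. Let node $1$ use the first half of its copy and node $2$ the second half of its copy. The protocol accepts $\Gamma_2$ with probability at least $2/3$. Apply Proposition~\ref{prop:definetti} with $N=2$ and $\eta=1/24$, so that $j=\cO(16^kn^2)$. The protocol then accepts $\E_c\rho_c^{\otimes2}$ with probability at least $7/12$.

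This input corresponds to drawing $x$ and $x'$ independently from the posterior given $c$. Hence $\Pr[x=x']\ge7/12-1/3=1/4$. Equivalently, $x'$ is a correct guess of a uniform $L$-bit string, made by measuring $2nj$ qubits, with probability at least $1/4$. Any such POVM $\{M_x\}$ succeeds with probability at most $2^{-L}\sum_x\tr M_x=2^{2nj-L}$. Thus $L\le2nj+2$.
\end{proof}

\section{Exponential separation with one noisy qubit}\label{app:qubit}

\subsection{Task description}

Let $\Phi$ be the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. Since $\Lambda$ is not entanglement breaking, its Choi state $J=(\mathrm{id}\otimes\Lambda)(\Phi)$ is entangled \cite{HSR}. Separating $J$ from the cone of separable operators gives a Hermitian $W$ with
\begin{equation}\label{eq:witness}
\tr(WJ)>0,\qquad\tr\big(W(E\otimes E')\big)\le0\quad\text{for all }E,E'\succeq0.
\end{equation}
Let $\psi_1,\dots,\psi_6$ be the density matrices of the single-qubit stabilizer states. They span the Hermitian matrices and sum to $3I$. Write $W=\sum_{s,t}w(s,t)\,\psi_s^{\mathsf T}\otimes\psi_t^{\mathsf T}$ with real coefficients, and rescale $W$ so that $|w(s,t)|\le1$. Put $\gamma=\tr(WJ)/9>0$.

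The experiment $\cE_{\theta,a}$ is specified by a table $\theta:\{0,1\}^L\to\{1,\dots,6\}$ and a secret $a\in\{0,1\}^L$. It responds to three kinds of classical input and returns a blank symbol on all others.
\begin{enumerate}
\item On input $\mathsf{sample}$, it outputs a uniformly random serial number $z\in\{0,1\}^L$ and a qubit in the state $\psi_{\theta(z)}$.
\item On input $\mathsf{verify}(z_1,z_1',\dots,z_L,z_L')$, it outputs $a$ if the $2L$ strings are distinct and
\begin{equation}\label{eq:verify}
\sum_{l=1}^Lw\big(\theta(z_l),\theta(z_l')\big)\ge\gamma L/2.
\end{equation}
Otherwise it outputs a blank symbol.
\item On input $\mathsf{test}(b)$ with $b\in\{0,1\}^L$, it sets a flag qubit to $|1\rangle$ if $b=a$.
\end{enumerate}
The flag is $|0\rangle$ in every other case, and $O$ projects the flag onto $|1\rangle$. Thus $f(x)=1$ for $x=\mathsf{test}(a)$ and $f(x)=0$ elsewhere. Predicting $f$ with worst-case error below $1/2$ is equivalent to finding $a$.

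\subsection{Upper bound with one qubit of memory}

The model repeats the following trial $8L$ times. It runs $\mathsf{sample}$ and stores the qubit, runs $\mathsf{sample}$ again, and measures $\{\Phi,I-\Phi\}$ on the two qubits. The trial succeeds if the outcome is $\Phi$. The model then submits the serial numbers of the first $L$ successful trials to $\mathsf{verify}$.

Let $\theta$ be uniformly random. The serial numbers are distinct except with probability at most $(16L)^22^{-L}$, and in that case their labels are independent and uniform. A trial with labels $(s,t)$ succeeds with probability
\begin{equation}
p(s,t)=\tr\big[\Phi\,(\Lambda(\psi_s)\otimes\psi_t)\big]=\tr\big[J\,(\psi_s^{\mathsf T}\otimes\psi_t^{\mathsf T})\big].
\end{equation}
Hence $\sum_{s,t}p(s,t)=9$ and $\sum_{s,t}w(s,t)p(s,t)=9\gamma$. Each trial succeeds with probability $1/4$. Given which trials succeed, their values of $w$ are independent with mean $\gamma$. By Hoeffding's inequality, there are at least $L$ successes and Eq.~\eqref{eq:verify} holds, except with probability $e^{-\Omega(L)}$.

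Call $\theta$ \emph{good} if the failure probability for this fixed table is at most $1/10$; it does not depend on $a$. By Markov's inequality, all but an $e^{-\Omega(L)}$ fraction of tables are good. The set in Theorem~\ref{thm:qubit} consists of all $\cE_{\theta,a}$ with $\theta$ good. This proves the first claim.

\subsection{Lower bound for any classical ML model}

Let $\theta$ and $a$ be independent and uniform. A classical model as in the second claim finds $a$ with probability at least $2/3-e^{-\Omega(L)}$. Suppose that it uses $T$ runs. We may assume that it reads each serial number, since doing so does not disturb the output.

Consider a dummy experiment that answers $\mathsf{sample}$ correctly but never reveals $a$ and never raises the flag. The real and dummy executions can be coupled to agree until the model submits a valid list or tests $b=a$. In the dummy execution the transcript is independent of $a$, so the model tests or outputs $a$ with probability at most $(T+1)2^{-L}$. Some serial number is issued twice with probability at most $T^22^{-L}$.

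Condition on a complete dummy transcript, including the model's randomness, in which no serial number is issued twice. As a function of $\theta$, its likelihood is proportional to $\prod_z\tr(E_z\psi_{\theta(z)})$. Here $E_z\succeq0$ is the POVM element observed on the qubit with serial number $z$, and $E_z=I$ if $z$ was never issued. The entries $\theta(z)$ are therefore conditionally independent. For $z\ne z'$, the conditional mean of $w(\theta(z),\theta(z'))$ is a positive multiple of
\begin{equation}
\sum_{s,t}w(s,t)\tr(E_z\psi_s)\tr(E_{z'}\psi_t)=\tr\big[W(E_z^{\mathsf T}\otimes E_{z'}^{\mathsf T})\big]\le0,
\end{equation}
by Eq.~\eqref{eq:witness}. The transcript determines every submitted list. For a list of distinct strings, the left side of Eq.~\eqref{eq:verify} is thus a sum of $L$ independent variables in $[-1,1]$ with nonpositive means. By Hoeffding's inequality, the list is valid with probability at most $e^{-\gamma^2L/8}$.

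A union bound now gives
\begin{equation}
\frac23-e^{-\Omega(L)}\le\frac{T^2+T+1}{2^L}+T\,e^{-\gamma^2L/8}.
\end{equation}
Hence $T=2^{\Omega(L)}$, which proves Theorem~\ref{thm:qubit}. \hfill$\square$

\end{document}
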